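# Spectral Estimates on Star-Shaped State Spaces: A dimension-free bound with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a body $S\subset\mathbb R^d$ be star-shaped with respect to every point of a convex subset which takes up a fraction $\eta>0$ of its volume. We prove that the Poincaré constant of the uniform distribution on $S$ is at most $C\eta^{-1}\ln^6(e/\eta)$ times the largest eigenvalue of its covariance matrix. The constant $C$ is universal and the exponent of $\eta$ is optimal. This extends the Kannan–Lovász–Simonovits theorem, which we use as an input, from convex to star-shaped bodies. The main step is a structure theorem: apart from one percent of its mass, $S$ is a mixture of $O(1/\eta)$ translates of the convex subset, up to a Wasserstein error controlled by $\ln(e/\eta)$ and the Poincaré constant of that subset. The results hold more generally for densities with a log-concave core. We also bound the isoperimetric constant and, for bounded supports, the logarithmic-Sobolev constant.

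Key words: Star-Shaped Sets; Spectral Gap; Path Method; Optimal Transport

## 1 Introduction and Framework

We study the rate of convergence of reversible Markov processes whose state space is high dimensional and not convex. Let $\pi$ be a probability measure on $\mathbb R^d$, $d\ge2$, with density $\rho$. For bounded Lipschitz functions $f$ put

$$\mathcal E(f):=\int|\nabla f|^2\,d\pi,\qquad C_P(\pi):=\sup_f\frac{Var_\pi[f]}{\mathcal E(f)}. \tag{1}$$

The *Poincaré constant* $C_P(\pi)$ is the inverse spectral gap of the diffusion associated with $\mathcal E$. It also controls jump kernels. If $\gamma$ is the centred Gaussian density with covariance $\epsilon^2I$, then

$$K(x,dy)=\left(\int\frac{\gamma(z-x)\gamma(z-y)}{(\rho*\gamma)(z)}\,dz\right)\pi(dy) \tag{2}$$

is reversible for $\pi$, and $I-K$ has spectral gap $\lambda_1\ge\epsilon^2/(\epsilon^2+C_P(\pi))$, see [CCSW 22, Theorem 4] and [VW 26].

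Throughout, $C$ and $c$ are positive universal constants whose values may change. Kannan, Lovász and Simonovits [KLS 95] conjectured that

$$C_P(\kappa)\le C\,\|\mathrm{Cov}(\kappa)\|_{op}\quad\text{for every log-concave probability measure }\kappa. \tag{3}$$

This was recently proved in [BKL 26, Theorem 1.1], building on a criterion of Song and Zhang; see also [BK 26].

Kienitz [Ki 00] and Yuen [Y 00] carried the path method of [DS 91] over to general state spaces. One aim of [Ki 00] was to get beyond convexity and treat star-shaped sets such as crosses. The resulting constants contain Jacobians which grow at least exponentially in $d$. We show that no dependence on the dimension is needed once one records the mass of the set of star centres.

**Definition 1.1** *Let $\kappa$ be a log-concave probability density and $0<\eta\le1$. The pair $(\kappa,\eta)$ is a core of $\pi$ if $\rho\ge\eta\kappa$ and*

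$$\rho((1-t)y+tx)\ge(\eta\kappa(y))^{1-t}\rho(x)^t\qquad\text{for all }x,y\in\mathbb R^d,\ 0<t<1. \tag{4}$$

We identify $\kappa$ with the corresponding measure and set

$$\sigma^2:=\|\mathrm{Cov}(\pi)\|_{op},\qquad s^2:=C_P(\kappa).$$

**Remark 1.2** *1) Let $\pi$ be uniform on $S$. Let $S_0\subset S$ be convex, of positive volume, and such that $[y,x]\subset S$ for all $y\in S_0$, $x\in S$. Then the uniform density on $S_0$ is a core with $\eta=\mathrm{Vol}(S_0)/\mathrm{Vol}(S)$.*

*2) A log-concave density is its own core, with $\eta=1$. Section 6.3 gives further examples.*

Our main result, Theorem 5.2, states that every $\pi$ with a core $(\kappa,\eta)$ satisfies

$$C_P(\pi)\le C\,\frac{\ln^4(e/\eta)}{\eta}\,(\sigma^2+s^2)\le C\,\frac{\ln^6(e/\eta)}{\eta}\,\sigma^2. \tag{5}$$

Only the second inequality uses (3). There are star-shaped bodies with arbitrarily small $\eta$ and $C_P\ge c\sigma^2/(\eta\ln^2(e/\eta))$. So the exponent of $\eta$ is optimal. We do not determine the best power of the logarithm.

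We also show that the isoperimetric constant is at least $c\eta/s$, which is optimal up to the value of $c$ (Theorem 3.2). Because that bound is attained, Cheeger's inequality can only give the exponent $\eta^{-2}$. To reach (5) we use paths.

As in [Ki 00], our paths are straight segments. We match their endpoints by optimal transport, which removes the dimension from the Jacobian. The remaining difficulty is that the segments may be much longer than $\sigma$. It is resolved by Theorem 4.6. Write $W_p$ for the Wasserstein distance and $\kappa+v$ for the translate of $\kappa$ by $v$. Apart from mass $\varepsilon$, the measure $\pi$ is a mixture of at most $C/\eta$ probability measures $\pi_j$ with

$$W_2(\pi_j,\kappa+v_j)\le C_\varepsilon\,s\ln^2(e/\eta). \tag{6}$$

For comparison, two independent points of an isotropic core are about $\sqrt{2d}$ apart. By (6) the paths fall into bundles of nearly parallel segments. A bundle mainly charges the derivative in its own direction, and the covariance prevents these directions from accumulating.

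Section 2 introduces the paths, and Sections 3, 4 and 5 contain the three theorems. Section 6 tests them on examples. Section 7 adds a logarithmic-Sobolev inequality for bounded supports.

The closest earlier work is by Chandrasekaran, Dadush and Vempala [CDV 10]. Their isoperimetric inequalities for star-shaped bodies give

$$C_P(\pi)\le C\min\left\{\frac{\mathrm{diam}(S)^2}{\eta^2},\ \frac{\mathrm{tr}\,\mathrm{Cov}(\pi)}{\eta^3}\right\}. \tag{7}$$

For isotropic $S$, (5) gains a factor of at least $d/\eta$, up to the logarithms. The first bound in (7) is the one used in the recent sampling theorem of Vempala and Wibisono [VW 26]. Their query bound is linear in $C_P$ up to logarithms, so it improves accordingly. Related to (6) are the Wasserstein stability estimates for pairs of convex bodies in [EK 14], and the approximation by Gaussian mixtures in [ELS 20]. Other borrowed ideas are credited where they are used.

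## 2 Paths Issuing from the Core

We begin with two reductions. Decreasing $\eta$ preserves (4). By the Prékopa–Leindler inequality, so does convolving both $\rho$ and $\kappa$ with a Gaussian density of covariance $\epsilon^2I$. This increases $\sigma^2$ and $s^2$ by at most $\epsilon^2$. The smoothed densities converge in $L^1$, so inequalities for a fixed bounded Lipschitz function pass to the limit.

In all lemmas and propositions we therefore assume:

**(S)** $\eta\le1/10$, and $\rho$, $\kappa$ are smooth and positive.

The theorems are stated without (S). We write $\delta:=\ln(1/\eta)\ge2$ and $V:=-\ln\rho$. Differentiating (4) at $t=1$ gives

$$V(x)+\ln\kappa(y)\le\delta-\langle\nabla V(x),y-x\rangle. \tag{8}$$

For a measure $\nu$ and a set $B$, let $\nu_B$ denote $\nu$ conditioned on $B$.

We use the concentration inequality of Gromov and Milman [GM 83]. If $C_P(\mu)\le\Lambda^2$ and $u$ is 1-Lipschitz, then

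$$\mu\left(\left|u-\int u\,d\mu\right|\ge t\right)\le Ce^{-ct/\Lambda}. \tag{9}$$

**Lemma 2.1** *Let $C_P(\mu)\le\Lambda^2$ and $k\ge1$. If $\alpha,\beta\le e^k\mu$ are probability measures, then $W_2(\alpha,\beta)\le C\Lambda k$.*

**Proof:**
We match mass in stages $i=1,2,\dots$. At stage $i$, consider the measures on $\{|x-y|\le i\Lambda\}$ whose marginals are dominated by the unmatched parts of $\alpha$ and $\beta$. Choose one of maximal mass, which exists by weak compactness.

The two parts left over have the same mass $t_i$. By maximality their supports are at distance at least $i\Lambda$. Applying (9) to the distance from one of these supports gives $t_i\le Ce^{k-ci}$. The stages together form a coupling with $\mathbb P(|X-Y|>i\Lambda)\le\min\{1,Ce^{k-ci}\}$, and the claim follows. □

By an *optimal coupling* $(Y,X)$ of $\alpha$ and $\nu$ we mean one which is optimal for the quadratic cost. Translations do not affect optimality, so

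$$\mathbb E|X-Y-v|^2=W_2^2(\alpha+v,\nu)\qquad\text{for every }v\in\mathbb R^d. \tag{10}$$

Our paths are the segments $Z_t=(1-t)Y+tX$. Almost surely $t$ and $Z_t$ determine both endpoints. This takes the place of the path reconstruction property of [Ki 00].

**Lemma 2.2** *Let $\alpha\le a\kappa$ and $\nu\le b\pi$ be probability measures with finite second moments, and let $(Y,X)$ be their optimal coupling. Then the law of $Z_t$ is at most $(a/\eta)^{1-t}b^t\,\pi$.*

**Proof:**
By McCann's change of variables [Mc 97] and concavity of $\ln\det$, the variable $Z_t$ has a density $g_t$ with $g_t(Z_t)\le\alpha(Y)^{1-t}\nu(X)^t$ almost surely. Here $\alpha$ and $\nu$ stand for the densities. By (4), the right hand side is at most $(a/\eta)^{1-t}b^t\rho(Z_t)$. □

## 3 Isoperimetric Inequalities

Let $\mathcal F$ be the class of bounded Lipschitz functions $f\ge0$ with $\kappa(f=0)\ge1/2$.

We use Klartag's needle decomposition [Kl 17, Theorems 1.2 and 1.5]. Let $F$ satisfy $\int(1+|x|)|F|\,dx<\infty$ and $\int F\,dx=0$. Then there are a 1-Lipschitz function $u$, disjoint open intervals $I_q$ of lines in $\mathbb R^d$, positive log-concave functions $m_q$ on $I_q$, and a measure $Q$ on the indices, with the following properties.

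- The function $u$ is an arclength parameter on each $I_q$.
- Lebesgue measure on $\bigcup I_q$ is the $Q$-mixture of the measures with densities $m_q$.
- $F=0$ almost everywhere outside $\bigcup I_q$, and $\int_{I_q}Fm_q=0$ for $Q$-almost all $q$.

Bounding the widths of the needles through the concentration of $u$ is also an idea from [Kl 17]. One-dimensional pieces meeting the core were used in [CDV 10].

**Proposition 3.1** *Let $f\in\mathcal F$.*

*(i) We have $\int f\,d\pi\le C(s/\eta)\int|\nabla f|\,d\pi$.*

*(ii) Suppose that $\pi(f>0)\le\eta^3$, and that $\pi(|u-\int u\,d\kappa|\ge L)\le\eta^3$ for every 1-Lipschitz $u$. Then $\int f\,d\pi\le C(L/\delta+s)\int|\nabla f|\,d\pi$.*

**Proof:**
By a cutoff we may assume that $f$ has compact support, and also that $\bar f:=\int f\,d\pi>0$. Let $\kappa_0$ be $\kappa$ conditioned on $\{f=0\}$. Decompose with $F=f\rho/\bar f-\kappa_0$, and normalize $u$ by $\int u\,d\kappa=0$.

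Since $\kappa_0\le|F|$, the needles carry all of $\kappa_0$. Discard those with $\int\kappa_0m_q=0$ and rescale the others so that $\int\kappa_0m_q=1$. Then $Q$ becomes a probability measure. Write $\rho_q=\rho m_q$ and $\kappa_q=\kappa m_q$ as functions of $z=u$. For almost all $q$,

$$\int f\rho_q=\bar f,\qquad\int_{\{f=0\}}\kappa_q\ge\frac12 .$$

By Markov's inequality, a set of needles of $Q$-measure at least $1/2$ satisfies

$$\int\rho_q\le10,\qquad\int z^2\kappa_q\le10s^2,$$

and, in case (ii), also

$$\int_{\{|z|\ge L\}}\rho_q\le10\eta^3,\qquad M_q:=\int_{\{f>0\}}\rho_q\le10\eta^3 .$$

Fix such a needle. The $\kappa_q$-mass of $\{|z|>7s\}$ is below $1/4$. Hence there is $z_0\in I_q$ with $|z_0|\le7s$, $f(z_0)=0$ and $\kappa_q(z_0)\ge1/(56s)$. Put $H=\eta/(56s)$, so that $\rho_q(z_0)\ge H$. By (4) and log-concavity of $m_q$,

$$z\mapsto\frac{\ln(H/\rho_q(z))}{z-z_0}\quad\text{is nondecreasing on }I_q\cap(z_0,\infty). \tag{11}$$

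Let $0<\beta\le1/2$. Let $z_1$ be the first point to the right of $z_0$ at which $\rho_q=\beta H$, or the right end of $I_q$ if there is none. For $z_1\le z\le z'$ in $I_q$, (11) gives

$$\rho_q(z')\le\rho_q(z)\exp\left(-\frac{\ln(1/\beta)}{z_1-z_0}(z'-z)\right).$$

On $[z_0,z_1)$ we have $\rho_q\ge\beta H$. Therefore, for all $z\ge z_0$ in $I_q$,

$$\int_z^\infty1_{\{f>0\}}\rho_q\le B\rho_q(z),\qquad B:=\max\left\{\frac{M_q}{\beta H},\frac{z_1-z_0}{\ln(1/\beta)}\right\}.$$

As $f(z_0)=0$, Fubini's theorem yields $\int_{z_0}^\infty f\rho_q\le B\int_{z_0}^\infty|f'|\rho_q$.

In case (i) take $\beta=1/2$. Both $M_q$ and $(z_1-z_0)\beta H$ are at most $10$, so $B\le Cs/\eta$.

In case (ii) take $\beta=\eta$. Then $M_q/(\beta H)\le560s\eta$ and $z_1\le\max\{L,z_0\}+560s\eta$, so $B\le C(L/\delta+s)$.

The same bounds hold to the left of $z_0$. It remains to integrate over the chosen needles, on each of which $\int f\rho_q=\bar f$. □

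Let $\pi^+(A):=\liminf_{r\to0}\pi(\{\mathrm{dist}(\cdot,A)<r\}\setminus A)/r$.

**Theorem 3.2** *If $\pi$ has a core $(\kappa,\eta)$, then for every Borel set $A$*

$$\pi^+(A)\ge c\,\frac{\eta}{s}\,\min\{\pi(A),1-\pi(A)\}. \tag{12}$$

**Proof:**
Apply Proposition 3.1 (i) to $(f-m)_+$ and $(f-m)_-$, where $m$ is a $\kappa$-median of $f$. This gives

$$\inf_m\int|f-m|\,d\pi\le C\frac s\eta\int|\nabla f|\,d\pi .$$

The inequality persists without (S). Now take $f=(1-\mathrm{dist}(\cdot,A)/r)_+$ and let $r\to0$. □

From now on, $\Lambda^2$ denotes the best constant in $\int f^2d\pi\le\Lambda^2\mathcal E(f)$, $f\in\mathcal F$. Splitting at a $\kappa$-median, and applying Proposition 3.1 (i) to $f^2$, we obtain

$$C_P(\pi)\le\Lambda^2\le Cs^2/\eta^2. \tag{13}$$

In particular $\pi$ has moments of all orders. We translate so that $\pi$ has mean zero.

**Lemma 3.3** *For every unit vector $\theta$ we have $\int\langle y,\theta\rangle^2d\kappa(y)\le C\delta^2\sigma^2$. Hence, by (3), $s\le C\delta\sigma$.*

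**Proof:**
Call the integral $\tau^2$. The $L^4$ and $L^2$ norms of a linear function under a log-concave measure are comparable. By the Paley–Zygmund inequality, after a change of sign of $\theta$ if necessary, $\kappa(\langle y,\theta\rangle\ge\tau/2)\ge c$. Also $\pi(\langle x,\theta\rangle\ge-2\sigma)\ge3/4$.

The Prékopa–Leindler inequality and (4), with $1-t=1/\delta$, give

$$\pi\left(\langle x,\theta\rangle\ge\frac{\tau}{2\delta}-2\sigma\right)\ge\frac34(c\eta)^{1/\delta}\ge c.$$

Chebyshev's inequality now shows $\tau\le C\delta\sigma$. □

**Remark 3.4** *In terms of $s$ alone, (13) cannot be improved: take $S=[0,1]\times[0,\eta]$ and $S_0=[0,\eta]^2$. A proof of (5) has to use the covariance of the whole state space.*

## 4 Comparison with Translates of the Core

In this section $\nu=h\pi$ is a probability measure, where $h$ is Lipschitz and bounded above and below by positive constants. The choice $h=1$ leads to (6), while Section 5 needs general $h$. Put

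$$\mathcal J:=\int\frac{|\nabla h|^2}{h}\,d\pi,\qquad\Delta:=\delta+\sqrt{\mathcal J}\,W_2(\nu,\kappa).$$

Let $T$ be the optimal map from $\nu$ to $\kappa$. Both densities are positive and locally Lipschitz on $\mathbb R^d$. By Caffarelli's regularity theory, in the form given in [CF 19], $T$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its Jacobian matrix $M$ is symmetric and positive definite, and

$$h\rho=\kappa(T)\det M. \tag{14}$$

We want to show that the displacement $D(x):=x-T(x)$ mostly stays near a small number of values. The plan is to prove that $D$ varies slowly, and that $\nu$ has no slowly varying partition into many small pieces.

The first lemma provides a gradient map which spreads a piece of $\kappa$ over $\kappa$, approximately, while moving each point a bounded distance. Hessians of convex functions are taken in the sense of Alexandrov.

**Lemma 4.1** *Let $k\ge1$, $r>0$, and let $\kappa'\le e^k\kappa$ be a positive probability density. There are a convex function $\varphi$ and a bounded function $\zeta\ge0$ such that almost everywhere*

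$$|\nabla\varphi(y)-y|\le r,\qquad\kappa'\le e^{\zeta}\,\kappa(\nabla\varphi)\det\nabla^2\varphi,$$

*and $\int\zeta\,d\kappa'\le1+Cs^2k^3/r^2$.*

**Proof:**
Consider the cost $\Gamma(z)=r\sqrt{r^2+|z|^2}$ and put $\chi=r/\sqrt{r^2+|z|^2}$. Then $\nabla\Gamma(z)=\chi z$. The matrix $P=\nabla^2\Gamma(z)$ satisfies $0<P\le\chi I$ and $\det P=\chi^{d+2}$.

Let $(Y,Y')$ be a coupling of $\kappa'$ and $\kappa$ which minimizes $\mathbb E\,\Gamma(Y-Y')$. By Kantorovich duality [V 09, Theorem 5.10] there is a function

$$w(y)=\inf_{y'}\,[\Gamma(y-y')-\tilde w(y')]$$

such that, almost surely, the infimum at $y=Y$ is attained at $y'=Y'$. The function $w$ is $r$-Lipschitz, and $\varphi:=|y|^2/2-w$ is convex.

The first and second order conditions at this point of contact give, with $z=Y-Y'$,

$$\nabla w(Y)=\chi z,\qquad G:=P-\nabla^2w(Y)\ge0 .$$

Thus $Y'=\Theta(Y)$, where $\Theta(y)=y-(\nabla\Gamma)^{-1}(\nabla w(y))$. The map $\Theta$ is approximately differentiable almost everywhere, with derivative $P^{-1}G$. It transports $\kappa'$ to $\kappa$, so the area formula gives

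$$\kappa'\le\kappa(\Theta)\det(P^{-1}G)\quad\text{almost everywhere.}$$

Now $\nabla\varphi(y)=(1-\chi)y+\chi\Theta(y)$ and $\nabla^2\varphi=I-P+G\ge(1-\chi)I+\chi(G/\chi)$. Concavity of $\ln\kappa$ and of $\ln\det$ yields

$$\ln\kappa(\nabla\varphi)\ge(1-\chi)\ln\kappa+\chi\ln\kappa(\Theta),$$

$$\ln\det\nabla^2\varphi\ge\chi\ln\det(P^{-1}G)+2\chi\ln\chi\ge\chi\ln\frac{\kappa'}{\kappa(\Theta)}-1 .$$

Adding these, we see that $\zeta=1+(1-\chi)k$ has the required pointwise property.

Finally, $\Gamma(z)-r^2\le|z|^2/2$. Minimality of the coupling and Lemma 2.1 give

$$\mathbb E(1-\chi)\le\mathbb E(\chi^{-1}-1)=\frac{\mathbb E\,\Gamma(Y-Y')-r^2}{r^2}\le\frac{W_2^2(\kappa',\kappa)}{2r^2}\le\frac{Cs^2k^2}{r^2}.\qquad\square$$

Part (i) of the next proposition follows the transport proof [CE 02] of the HWI inequality of [OV 00]. In part (ii) we compose two gradient maps, as is done for the generalized geodesics of [AGS 05]. The point of (ii) is that $D$, which may be large, cancels when we sum over the partition.

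**Proposition 4.2** *(i) We have $\int\ln h\,d\nu\le\Delta$ and $\int\|\nabla D\|_{HS}\,d\nu\le C\Delta$.*

*(ii) Let $(q_j)$ be finitely many positive $C^1$ functions with sum one, and let $p_j=\int q_j\,d\nu$. If $q_j\le e^kp_j$ for all $j$, where $k\ge1$, then for every $r>0$*

$$\sum_j\int q_j\ln\frac{q_j}{p_j}\,d\nu\le\Delta+1+\frac{Cs^2k^3}{r^2}+r\sqrt{\mathcal J}+r\sum_j\int|\nabla q_j|\,d\nu. \tag{15}$$

**Proof:**
We use the cutoffs $\omega(x)=\min\{1,(2-|x|/t)_+\}$ and let $t\to\infty$. All terms containing $\nabla\omega$ will tend to zero, because $D\in L^1(\nu)$.

(i) Let $\Phi=\mathrm{tr}(M-I)-\ln\det M\ge0$. By (14) and (8),

$$\ln h+\Phi\le\delta+\mathrm{div}(T-x)-\langle\nabla V,T-x\rangle .$$

Integrate against $\omega h\,d\pi$. After an integration by parts, the right hand side is at most $\delta+\int\langle\nabla(\omega h),D\rangle\,d\pi$. In the limit, the Cauchy–Schwarz inequality gives

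$$\int\ln h\,d\nu+\int\Phi\,d\nu\le\Delta .$$

Both integrals are nonnegative. Since $\lambda-1-\ln\lambda\ge c\min\{|\lambda-1|,|\lambda-1|^2\}$, we have $\|M-I\|_{HS}\le C(1+\Phi)$. This proves (i).

(ii) Let $\kappa_j$ be the image of $q_j\nu/p_j$ under $T$. Then $\kappa_j(T)=\kappa(T)q_j/p_j$, so $\kappa_j\le e^k\kappa$. Take $\varphi_j$ and $\zeta_j$ from Lemma 4.1, and put

$$T_j=\nabla\varphi_j\circ T,\qquad M_j=\nabla^2\varphi_j(T)\,M .$$

Then $|T_j-T|\le r$. By (14), $h\rho q_j/p_j\le e^{\zeta_j(T)}\kappa(T_j)\det M_j$ almost everywhere.

The matrix $M_j$ is a product of two positive definite matrices. Its eigenvalues are therefore positive, and $\ln\det M_j\le\mathrm{tr}M_j-d$. With (8) we get

$$\ln\frac{hq_j}{p_j}\le\delta+\zeta_j(T)+\mathrm{tr}M_j-d-\langle\nabla V,T_j-x\rangle. \tag{16}$$

For Lipschitz $g\ge0$ with compact support,

$$\int g\,\mathrm{tr}M_j\,dx\le-\int\langle\nabla g,T_j\rangle\,dx .$$

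Indeed, equality holds when $\varphi_j$ is replaced by a mollification. The traces are nonnegative and converge almost everywhere, and the gradients converge almost everywhere and locally boundedly. So Fatou's lemma applies.

Taking $g=\omega hq_j\rho$, we obtain from (16)

$$\int\omega q_j\ln\frac{hq_j}{p_j}\,d\nu\le p_j\left(\delta+\int\zeta_j\,d\kappa_j\right)+\int\langle\nabla(\omega hq_j),x-T_j\rangle\,d\pi .$$

Write $x-T_j=D+(T-T_j)$ and sum over $j$. As $\sum q_j=1$, the last terms add up to at most

$$\int\langle\nabla(\omega h),D\rangle\,d\pi+r\int|\nabla(\omega h)|\,d\pi+r\sum_j\int|\nabla q_j|\,d\nu .$$

Remove the cutoff and use $\int|\nabla h|\,d\pi\le\sqrt{\mathcal J}$ and $\int\ln h\,d\nu\ge0$. This proves (15). □

We apply (15) to a random partition built from the values of $D$. Partitioning through a Euclidean embedding is familiar from higher-order Cheeger inequalities [LOT 14]. The random cosines are the features of [RR 07].

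**Proposition 4.3** *For $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $s\sqrt{\mathcal J}\le c_\varepsilon$ and $\nu(B)\ge\varepsilon$, then for some $v\in\mathbb R^d$*

$$\nu\left(B\cap\{|D-v|\le C_\varepsilon s\Delta^{3/2}\}\right)\ge e^{-C_\varepsilon\Delta}.$$

**Proof:**
Let $n=\lceil300\Delta/\varepsilon\rceil$, and let $\ell>0$ be chosen below. Suppose that

$$\nu_B(|D-v|\le2\ell)\le e^{-n}\qquad\text{for every }v. \tag{17}$$

Take standard Gaussian vectors $g_1,\dots,g_n$ and uniform angles $\vartheta_1,\dots,\vartheta_n$, all independent. For $j\in\{-1,1\}^n$ put

$$\psi_i(x)=\frac12\cos\left(\frac{\langle g_i,D(x)\rangle}{\ell}+\vartheta_i\right),\qquad q_j=2^{-n}\prod_{i=1}^n(1+j_i\psi_i).$$

Then $q_j\le3^np_j$, so (15) holds with $k=2n$. We average both sides over $(g,\vartheta)$.

*The gradient term.* Fix $x$ and let $J$ have law $(q_j(x))_j$. The variables $J_i/(1+J_i\psi_i)$ are independent and centred, with variance at most $4/3$. Hence

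$$\sum_j|\nabla q_j|=\mathbb E_J\left|\sum_i\frac{J_i\nabla\psi_i}{1+J_i\psi_i}\right|\le\left(\frac43\sum_i|\nabla\psi_i|^2\right)^{1/2}.$$

The average of the right hand side is at most $\sqrt n\,\|\nabla D\|_{HS}/\ell$. By Proposition 4.2 (i), the last term of (15) has average at most $Cr\sqrt n\,\Delta/\ell$.

*The left hand side.* It is the mutual information $I(X;J)$, where $X$ has law $\nu$ and $J$ is drawn from $q(X)$. By the chain rule it is at least $\varepsilon I_B$, where $I_B$ is the same quantity for $X$ with law $\nu_B$.

Let $U$ be uniform on $\{-1,1\}^n$, let $\bar q=\int q\,d\nu_B$, and write $\mathrm{KL}$ for relative entropy. Then

$$I_B=\int\mathrm{KL}(q(x)\|U)\,d\nu_B(x)-\mathrm{KL}(\bar q\|U).$$

By Pinsker's inequality, $\mathrm{KL}(q(x)\|U)\ge\sum_i\psi_i(x)^2/2$, which has average $n/16$. For independent $X,X'$ with law $\nu_B$,

$$\mathrm{KL}(\bar q\|U)\le\ln\Big(2^n\sum_j\bar q_j^{\,2}\Big)=\ln\mathbb E_{X,X'}\prod_i\big(1+\psi_i(X)\psi_i(X')\big).$$

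By Jensen's inequality, the average of this is at most

$$\ln\mathbb E\left(1+\tfrac18e^{-|D(X)-D(X')|^2/(2\ell^2)}\right)^n\le\ln\left(e^{n/48}+e^{-n}e^{n/8}\right)\le\frac n{48}+1 .$$

Here we used (17) and $e^{-2}/8<1/48$. So $I_B$ has average at least $n/24-1$.

Altogether (15) gives

$$\frac{\varepsilon n}{24}\le(\Delta+2)+\frac{Cs^2n^3}{r^2}+r\sqrt{\mathcal J}+\frac{Cr\sqrt n\,\Delta}{\ell}.$$

The first term on the right is at most $\varepsilon n/150$. We make the other three equally small by choosing, in this order, $r=C_1sn$, then $c_\varepsilon=\varepsilon/(150C_1)$, then $\ell=C_2s\sqrt n\,\Delta$. The constants $C_1,C_2$ depend only on $\varepsilon$.

Since $4/150<1/24$, this is a contradiction. So (17) fails for this $\ell$, which proves the proposition. □

Next we count the translates. The idea resembles Ruzsa's covering lemma. Each translate produces a subset of the state space of mass comparable to $\eta$, and distant translates produce disjoint subsets.

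**Lemma 4.4** *There is a universal $C_0$ with the following property. Let $k\ge1$, and let $\nu_1,\dots,\nu_N\le e^k\pi$ be probability measures with $W_2(\nu_i,\kappa+v_i)\le R$. Suppose that $|v_i-v_j|\ge C_0(R+sk\delta)$ for $i\ne j$. Then $N\le6/\eta$, and for every unit vector $\theta$*

$$\sum_i\langle v_i,\theta\rangle^2\le\frac C\eta\,(k^2\delta^2\sigma^2+R^2).$$

**Proof:**
Let $(Y,X_i)$ be the optimal coupling of $\kappa$ and $\nu_i$, and put $\xi_i=X_i-Y-v_i$. By (10), $\mathbb E|\xi_i|^2\le R^2$. With $t=1/k$, Lemma 2.2 shows that the law of

$$Z_i=Y+tv_i+t\xi_i$$

is at most $(e/\eta)\pi$. Let $m$ be the mean of $\kappa$, and let $\Omega_i$ be the open Voronoi cells of the points $m+tv_i$.

Assume first that $N\le7/\eta$. Fix $i$, and let $\theta_{ij}$ be the unit vector in the direction of $v_j-v_i$. By (9) and a union bound, $\max_{j\ne i}\langle Y-m,\theta_{ij}\rangle\le Cs\delta$ with probability at least $3/4$. Also $|\xi_i|\le2R$ with probability at least $3/4$. When both hold and $C_0$ is large,

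$$\langle Z_i-m-tv_i,\theta_{ij}\rangle\le Cs\delta+2tR<\frac t2|v_j-v_i|\qquad\text{for all }j\ne i .$$

Thus $\mathbb P(Z_i\in\Omega_i)\ge1/2$, and $\pi(\Omega_i)\ge\eta/(2e)$. The cells are disjoint, so $N\le2e/\eta<6/\eta$. A family with more than $7/\eta$ members would contain one with $\lceil6/\eta\rceil\le7/\eta$ members, which is now excluded.

For the second claim, take the scalar product of $tv_i=Z_i-Y-t\xi_i$ with $\theta$, square, and integrate over $\{Z_i\in\Omega_i\}$. By Lemma 3.3,

$$\frac{t^2}2\langle v_i,\theta\rangle^2\le\frac{3e}{\eta}\int_{\Omega_i}\langle x,\theta\rangle^2d\pi+C\delta^2\sigma^2+3t^2R^2 .$$

Summing over $i$ completes the proof. □

**Proposition 4.5** *Let $0<\varepsilon<1$ and $b\ge1$. Suppose that $h\le e^{b\delta}$, $\Delta\le b\delta$ and $s\sqrt{\mathcal J}\le c_\varepsilon$. Then every Borel set $A$ contains disjoint sets $A_1,\dots,A_N$ with*

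$$N\le6/\eta,\qquad\nu(A_j)\ge e^{-C'\delta},\qquad\nu\Big(A\setminus\bigcup_jA_j\Big)\le\varepsilon,$$

*and there are vectors $v_j$ such that, for all unit vectors $\theta$,*

$$W_2(\nu_{A_j},\kappa+v_j)\le C's\delta^2,\qquad\sum_j\langle v_j,\theta\rangle^2\le C'\,\frac{\delta^4(\sigma^2+s^2)}{\eta}. \tag{18}$$

*The constant $C'$ depends only on $\varepsilon$ and $b$.*

**Proof:**
Apply Proposition 4.3 repeatedly to the uncovered part of $A$, as long as it has mass at least $\varepsilon$. We obtain finitely many disjoint sets $B_i\subset A$ and vectors $w_i$, with $\nu(B_i)\ge e^{-C'\delta}$ and $|D-w_i|\le C's\delta^{3/2}$ on $B_i$.

The image of $\nu_{B_i}$ under $T$ is at most $e^{C'\delta}\kappa$. By Lemma 2.1 it is within $W_2$-distance $C's\delta$ of $\kappa$. Since $x=T(x)+D(x)$, we get, with a larger $C'$,

$$W_2(\nu_{B_i},\kappa+w_i)\le R:=C's\delta^{3/2}.$$

Moreover $\nu_{B_i}\le e^k\pi$ with $k=C'\delta$.

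Put $R'=C_0(R+sk\delta)$, and let $(v_j)$ be a maximal $R'$-separated subfamily of $(w_i)$. Lemma 4.4 gives the bound on $N$ and the second inequality in (18).

Assign each $w_i$ to a nearest $v_j$, and let $A_j$ be the union of the corresponding $B_i$. By convexity of $W_2^2$, we have $W_2(\nu_{A_j},\kappa+v_j)\le R+R'\le C's\delta^2$. □

**Theorem 4.6** *Let $\pi$ have a core $(\kappa,\eta)$ and let $0<\varepsilon<1$. There are $N\le C/\eta$ probability measures $\pi_j$, weights $p_j>0$ and vectors $v_j$ such that*

$$\sum_jp_j\pi_j\le\pi,\qquad\sum_jp_j\ge1-\varepsilon,\qquad W_2(\pi_j,\kappa+v_j)\le C_\varepsilon\,s\ln^2(e/\eta).$$

**Proof:**
Under (S), apply Proposition 4.5 with $h=1$, $b=1$ and $A=\mathbb R^d$.

In general, let the smoothing parameter of Section 2 tend to zero along a sequence on which $N$ is constant. The weights are bounded below, so the measures $\pi_j$ are tight. The vectors $v_j$ are bounded by (18). Pass to a convergent subsequence and use the lower semicontinuity of $W_2$. □

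## 5 Poincaré Inequalities

We first show that very small sets do not determine $\Lambda$. Put

$$\Lambda_0^2:=\sup\left\{\frac{\pi(f=1)}{\mathcal E(f)}:f\in\mathcal F,\ f\le1,\ \pi(f=1)\ge\eta^4\right\}.$$

By (13), $0<\Lambda_0\le\Lambda<\infty$.

**Lemma 5.1** *We have $\Lambda\le C(\Lambda_0+s)$.*

**Proof:**
Let $u$ be 1-Lipschitz with $\kappa$-median zero, and put $G(t)=\pi(u\ge t)$. For $t\ge0$, test the definition of $\Lambda_0$ with $\min\{1,(u-t)_+/\Lambda_0\}$. This gives

$$G(t+\Lambda_0)\le\max\{\eta^4,G(t)/2\}.$$

Hence $G(C\delta\Lambda_0)\le\eta^4$, and the same holds for $-u$. The $\kappa$-mean of $u$ is at most $s$ in absolute value. So the concentration hypothesis of Proposition 3.1 (ii) holds with $L=C\delta\Lambda_0+s$.

Given $f\in\mathcal F$, choose $\tau\ge0$ with $\pi(f>\tau)\le\eta^3\le\pi(f\ge\tau)$. Proposition 3.1 (ii), applied to $(f-\tau)_+^2$, and the Cauchy–Schwarz inequality yield

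$$\int(f-\tau)_+^2\,d\pi\le C(\Lambda_0+s)^2\mathcal E(f).$$

If $\tau>0$, we treat $\min\{f,\tau\}$ by Maz'ya's truncation argument. Put $t_i=2^{-i}\tau$, $i\ge0$. Testing with $\min\{1,(f-t_{i+1})_+/t_{i+1}\}$ gives

$$t_{i+1}^2\,\pi(f\ge t_i)\le\Lambda_0^2\int_{\{t_{i+1}<f<t_i\}}|\nabla f|^2d\pi .$$

Since $\min\{f,\tau\}^2\le4\sum_it_i^21_{\{f\ge t_i\}}$, its integral is at most $16\Lambda_0^2\mathcal E(f)$. □

**Theorem 5.2** *Let $\pi$ be a probability measure on $\mathbb R^d$ with a core $(\kappa,\eta)$. Then*

$$C_P(\pi)\le C\,\frac{\ln^4(e/\eta)}{\eta}\Big(\|\mathrm{Cov}(\pi)\|_{op}+C_P(\kappa)\Big)\le C\,\frac{\ln^6(e/\eta)}{\eta}\,\|\mathrm{Cov}(\pi)\|_{op}.$$

**Proof:**
The second inequality follows from Lemma 3.3. For the first we may assume (S), and by (13) it suffices to bound $\Lambda^2$. We may also assume $\Lambda\ge C_*s$ for a large universal $C_*$, since otherwise there is nothing to prove.

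*Step 1: an almost extremal function.* By Lemma 5.1 there is $f\in\mathcal F$, $f\le1$, such that $A:=\{f=1\}$ and $a:=\pi(A)$ satisfy

$$a\ge\eta^4,\qquad\mathcal E(f)\le Ca/\Lambda^2. \tag{19}$$

The constant here does not depend on $C_*$, once $C_*$ is large. By the definition of $\Lambda$, we have $a\le\int f^2d\pi\le Ca$.

Let $\nu=h\pi$ be the probability measure with $h$ proportional to $f^2+a$. The normalizing constant lies between $2a$ and $Ca$. Therefore

$$h\le e^{4\delta},\qquad\mathcal J\le C/\Lambda^2,\qquad\nu(A)\ge2\varepsilon$$

for a universal $\varepsilon>0$.

Both $\nu$ and $\kappa$ are at most $e^{4\delta}\pi$. Lemma 2.1 and (13) give $W_2(\nu,\kappa)\le C\Lambda\delta$. The two powers of $\Lambda$ cancel in $\Delta$, so $\Delta\le C\delta$. Finally $s\sqrt{\mathcal J}\le C/C_*\le c_\varepsilon$ if $C_*$ is large enough.

*Step 2: the bundles.* Proposition 4.5 now applies to $A$, with universal constants. As $h$ is constant on $A$, we have $\nu_{A_j}=\pi_{A_j}$, and the masses $a_j:=\pi(A_j)$ satisfy $\sum_ja_j\ge a/2$.

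Let $\kappa_0\le2\kappa$ be $\kappa$ conditioned on $\{f=0\}$. By (18) and Lemma 2.1, the measure $\pi_{A_j}$ is within $W_2$-distance

$$R:=Cs\delta^2$$

of both $\kappa+v_j$ and $\kappa_0+v_j$.

In particular, $v_j$ differs by at most $R$ from the difference of the means of $\pi_{A_j}$ and $\kappa$. By Jensen's inequality and Lemma 3.3, for every unit vector $\theta$,

$$\sum_ja_j\langle v_j,\theta\rangle^2\le3\sigma^2+C\delta^2\sigma^2+3R^2 .$$

Put $b_j=1+2a_j/\eta$. Together with (18) and $N\le6/\eta$, this gives

$$\sum_jb_j\le\frac8\eta,\qquad\sum_jb_j\langle v_j,\theta\rangle^2\le C\,\frac{\delta^4(\sigma^2+s^2)}{\eta}. \tag{20}$$

*Step 3: the path estimate.* Fix $j$, and let $(Y,X)$ be the optimal coupling of $\kappa_0$ and $\pi_{A_j}$. By (10), $X-Y=v_j+\xi$ with $\mathbb E|\xi|^2\le R^2$. By Lemma 2.2, the law of $Z_t$ is at most

$$(2/\eta)^{1-t}a_j^{-t}\,\pi\le(b_j/a_j)\,\pi .$$

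In particular, $f$ is almost surely differentiable at $Z_t$ for almost all $t$, and

$$1=f(X)-f(Y)=\int_0^1\langle\nabla f(Z_t),v_j+\xi\rangle\,dt .$$

Taking expectations and applying the Cauchy–Schwarz inequality, we find

$$a_j\le2b_j\left(\int\langle\nabla f,v_j\rangle^2d\pi+R^2\mathcal E(f)\right).$$

Sum over $j$ and use (20), with $\theta$ the direction of $\nabla f(x)$. We arrive at

$$\frac a2\le C\,\frac{\delta^4(\sigma^2+s^2)}{\eta}\,\mathcal E(f).$$

By (19), $\Lambda^2\le C\delta^4(\sigma^2+s^2)/\eta$. □

**Corollary 5.3** *If $\pi$ has a core $(\kappa,\eta)$, then for every $\epsilon>0$ the kernel (2) satisfies*

$$\lambda_1\ge c\min\left\{1,\frac{\epsilon^2\eta}{\sigma^2\ln^6(e/\eta)}\right\}.$$

## 6 Examples

The first example shows that long paths cannot be avoided, and that the number of translates in Theorem 4.6 is right up to logarithms. The second shows the optimality of the exponent in Theorem 5.2, and that of Theorem 3.2. We write $\asymp$ for equality up to universal constants.

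### 6.1 Crosses

Take the $d$-dimensional cross of [Ki 00] with arms of length $L=\sqrt d$, where $d$ is large:

$$S=\bigcup_{i=1}^d\{x:|x_i|\le L,\ |x_j|\le1\text{ for }j\ne i\},\qquad S_0=[-1,1]^d .$$

Here $1/\eta=1+d(L-1)\asymp d^{3/2}$, $s\le1$ and $\sigma\asymp1$. Theorem 5.2 gives $C_P\le Cd^{3/2}\ln^4d$, whereas (7) gives $Cd^4$.

The 1-Lipschitz function $u=\max_i|x_i|$ is uniformly distributed on $[1,L]$ over $S\setminus S_0$. Its variance is of order $d\asymp\eta^{-2/3}$, although all linear functions have bounded variance.

Now apply Theorem 4.6 with $\varepsilon=1/2$, so that the error is at most $R=C\ln^2d$. Each $\pi_j$ gives mass at least $3/4$ to the cube $Q_j=\{\|x-v_j\|_\infty\le2R+1\}$.

The cubes which meet $S_0$ lie in $\{u\le4R+3\}$, so their total weight is at most $CR/L$. Any other cube meets at most one arm, and then $p_j\le\frac43\pi(Q_j)\le CR\eta$. Hence at least $c/(\eta\ln^2(1/\eta))$ translates are needed.

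### 6.2 The Hourglass

This body is essentially the one in [CDV 10, Theorem 9]. For $L\ge2$ and $n\ge L^2$ consider the convex sets

$$S_\pm=\{(z,x')\in\mathbb R\times\mathbb R^n:|z|\le L,\ |x'|\le1\pm z/n\}.$$

Put $S=S_+\cup S_-$ and $S_0=S_+\cap S_-$. The cross sections of $S$ and $S_0$ have volumes proportional to $(1\pm|z|/n)^n\asymp e^{\pm|z|}$. Thus $\eta\asymp e^{-L}$, $\sigma\asymp L$ and, by (3), $s\asymp1$.

The function $f=\max\{-1,\min\{1,z\}\}$ has variance at least $c$, and $\mathcal E(f)\asymp e^{-L}$. Therefore

$$C_P(\pi)\ge\frac c\eta\ge\frac{c\,\sigma^2}{\eta\ln^2(e/\eta)}.$$

Moreover $\pi^+(\{z\le0\})\asymp\eta\asymp\eta/s$, so (12) is attained up to a constant.

### 6.3 Violated Constraints and Non-Convex Potentials

Condition a log-concave distribution on the event that at most $k$ out of $m$ convex constraints are violated. Conditioning instead on all constraints being satisfied gives a core, provided this event has positive probability. The number $\eta$ is the ratio of the two probabilities, and (5) has no further dependence on $d$, $m$ or $k$. For uniform distributions this is the motivating example of [CDV 10].

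Next, let $\rho=e^{-V}$ with an arbitrary potential $V\in C^1(\mathbb R^d)$. Form the upper envelope of its tangent planes,

$$W(y)=\sup_x\,[V(x)+\langle\nabla V(x),y-x\rangle],\qquad\eta=\int e^{-W}dy .$$

The function $W$ is convex and $W\ge V$, with equality everywhere exactly when $V$ is convex.

If $\eta>0$, then $(e^{-W}/\eta,\eta)$ is a core. To see this, let $W(y)<\infty$ and $\phi(t)=V(x+t(y-x))$. Then $\phi+(1-t)\phi'\le W(y)$. So $(\phi(t)-W(y))/(1-t)$ is nonincreasing, which implies (4). Thus (5) holds for every such potential, and the loss is governed by the affine invariant $\eta$.

## 7 Log-Sobolev Inequalities

Let $\mathcal L_\pi[f]=\int f^2\ln(f^2/\|f\|_2^2)\,d\pi$. For an isotropic log-concave measure whose support has diameter $L$, Lee and Vempala [LV 24] proved $\mathcal L_\pi[f]\le CL\,\mathcal E(f)$. Combined with Theorem 5.2, the next result extends this to measures with a core.

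**Theorem 7.1** *Let $\pi$ have a core $(\kappa,\eta)$ and a support of diameter $L<\infty$. Then for every bounded Lipschitz $f$*

$$\mathcal L_\pi[f]\le C\left(L\sqrt{C_P(\pi)}+\ln(e/\eta)\,C_P(\pi)\right)\mathcal E(f).$$

**Proof:**
We may assume $\eta\le1/10$. Let $\nu=h\pi$ be as in Section 4, and put $\mathcal H=\int\ln h\,d\nu$ and $P=\sqrt{C_P(\pi)}$. Proposition 4.2 (i) states that

$$\mathcal H\le\delta+\sqrt{\mathcal J}\,W_2(\nu,\kappa).$$

This persists without smoothness, since for fixed $h$ all terms converge as the smoothing is removed.

By (9) and the variational formula for entropy, $W_1(\nu,\pi)\le CP(\mathcal H+1)$ and $W_1(\kappa,\pi)\le CP\delta$. Hence

$$W_2^2(\nu,\kappa)\le L\,W_1(\nu,\kappa)\le CLP(\mathcal H+\delta).$$

It follows that $\mathcal H\le3\delta+CLP\mathcal J$. Take $h$ proportional to $f^2+t$ and let $t\to0$, to obtain

$$\mathcal L_\pi[f]\le3\delta\|f\|_2^2+CLP\,\mathcal E(f).$$

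Apply this to $f-\int f\,d\pi$. The theorem now follows from Rothaus' inequality [R 85, Lemma 9],

$$\mathcal L_\pi[f]\le\mathcal L_\pi\Big[f-\int f\,d\pi\Big]+2Var_\pi[f],$$

together with $Var_\pi[f]\le P^2\mathcal E(f)$. □
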